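# Meta-Learned Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic methods accelerate convex optimisation by means of a hint, a prediction of the next gradient. We determine what it costs to meta-learn this prediction within a single run. Given any $N$ continuous predictors, one of which has relative error $\delta$, we reach accuracy $\varepsilon$ from distance $R$ with $O(R\sqrt{\delta/\varepsilon}+\log N)$ gradient queries. This bound is optimal, and it involves neither the dimension nor the smoothness of the objective. Matching the best of $N$ update rules, in contrast, can take order $N$ queries. For infinite classes, $\log N$ is replaced by a sequential fat-shattering dimension, so meta-learning can change the exponent of the convergence rate. Meta-gradient steps on affine hints give $T^{-5/2}$. When the objective is an unknown reweighting of known smooth convex tasks, exponentiated meta-gradients give $T^{-3}$ up to logarithms, however dissimilar the tasks are. All of these exponents are optimal.

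## 1 Introduction

A meta-learner tunes part of a learning algorithm while that algorithm runs. The basic theoretical question is how much this can gain once the cost of tuning is counted. Flennerhag et al. (2023) studied it on a single convex task. They obtained rates $O(\lambda/T)$ without optimism and $O(\lambda/T^2)$ with it, where $\lambda$ depends on the update rule, and concluded that meta-learning the rule improves only constants. Their accelerated bound improves with the accuracy of the hints, but that accuracy is an assumption. We ask whether it can be learned.

**The learner's problem** is to minimise a convex function $f$. Suppose it has a model $h$ of the gradient such that $\nabla f-h$ is $\delta$-Lipschitz. Then the smoothness constant in the rate $LR^2/T^2$ of Nesterov (1983) can be replaced by $\delta$ (Kovalev et al., 2022; see also Arjevani and Shamir, 2015; Hendrikx et al., 2020). The gain $L/\delta$ can be arbitrarily large.

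**The meta-learner's problem** is to obtain this gain when it has only a class of candidate models. They may be neural networks, and most of them may be very inaccurate. The meta-learner must also deal with feedback, since its prediction determines the point at which the prediction is tested.

Several lines of work address parts of this problem. Rakhlin and Sridharan (2013) learn the best of $N$ hints by exponential weights on the squared error. The cost scales with the squared range of the errors, so in our normalisation it becomes negligible only when $T\gtrsim(L/\delta)^2\log N$. Kunstner et al. (2023) and Chu et al. (2025) learn preconditioners, and Martínez-Rubio and Orabona (2026) match acceleration in the best of $k$ norms with $\tilde O(T+k)$ gradients.

The closest work is that of Jiang and Mokhtari (2023). They learn a Hessian approximation online inside the scheme of Monteiro and Svaiter (2013), and obtain $\tilde O(\sqrt n/T^{5/2})$ in dimension $n$ when the Hessian is Lipschitz; see also Mokhtari and Patitucci (2026). We take from them the principle that a failed step should improve the model. It also appears for matrix games (Karmarkar et al., 2025) and for quadratics on $\ell_p$ balls (Loginov et al., 2026). In all of these works the model is a matrix.

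This paper treats general model classes. Our contributions are:

1. A single run matches the best hint in hindsight, up to a constant factor, at an additive cost of the order of its description length (Section 5).
2. The same holds for every online learnable class of models, with its sequential fat-shattering dimension as the cost (Section 5).
3. Meta-gradients achieve $T^{-5/2}$ for affine models, and $\tilde O(T^{-3})$ for mixtures of known tasks (Section 6).
4. These rates are optimal, exactly or up to logarithms. Learning an update rule can be exponentially more expensive than learning a hint (Section 7).

## 2 Meta-learning meets gradient prediction

**Problem definition.** Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable. It has a minimiser $x^*$ within Euclidean distance $R$ of the starting point $\bar x_0$. The *error* of $x$ is $f(x)-f(x^*)$. A query returns the value and gradient of $f$ at one point. We count queries, and treat computation with models as free. Our algorithms use only gradients. They stop and return the query point if its gradient is zero, so we assume that this does not happen.

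**Algorithm.** The learner has a state $(\bar x,z,A)$, initially $(\bar x_0,\bar x_0,0)$. Given a step size $\eta>0$ and a hint $\tilde g$, define $\alpha>0$ and points $u,y$ by

$$\alpha^2=\eta(A+\alpha),\qquad u=\frac{A\bar x+\alpha z}{A+\alpha},\qquad y=u-\eta\tilde g. \tag{1}$$

Thus $y$ is a weighted average of $\bar x$ and the optimistic iterate $z-\alpha\tilde g$. With $g=\nabla f(y)$, the step is *accepted* if $\|g-\tilde g\|\le\|\tilde g\|$, and then

$$(\bar x,z,A)\leftarrow(y,\;z-\alpha g,\;A+\alpha). \tag{2}$$

Accepted steps are those of Algorithm 4 in Flennerhag et al. (2023) with the update rule $\varphi(x,w)=w$. What we meta-learn is the choice of $\tilde g$. The meta-learner supplies a continuous field $\Psi_t:\mathbb R^n\to\mathbb R^n$, where $\Psi_t(v)$ is the direction in which it would revise a tentative hint $v$.

> **Algorithm 1: Meta-learned optimism.** Input: $\bar x_0$, $\eta_1>0$, a meta-learner.
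>
> For $t=1,\dots,T$:
> 1. Compute $\alpha_t,u_t$ from (1) with $\eta=\eta_t$. Query $\nabla f(u_t)$.
> 2. Obtain $\Psi_t$. Solve $\tilde g_t=\Pi_t(\tilde g_t+\Psi_t(\tilde g_t))$, where $\Pi_t$ projects onto $\{v:\|v\|\le\|\nabla f(u_t)\|\}$.
> 3. Query $g_t=\nabla f(y_t)$ at $y_t=u_t-\eta_t\tilde g_t$.
> 4. If the step is accepted, apply (2) and set $\eta_{t+1}=2\eta_t$. Otherwise, update the meta-learner and set $\eta_{t+1}=\eta_t/2$.
>
> Return the final $\bar x$, denoted $\bar x_T$.

**Hints.** A *predictor* produces in each round a continuous map $p_t:\mathbb R^n\to\mathbb R^n$ with $p_t(u_t)=\nabla f(u_t)$. The map may depend on the entire history, and need not be monotone or a gradient field. The predictor is *$\delta$-accurate in round $t$* if

$$\|p_t(y_t)-\nabla f(y_t)\|\le\delta\|y_t-u_t\|.$$

A *model* is a continuous map $h:\mathbb R^n\to\mathbb R^n$. It is *$\delta$-close* to $f$ if $\nabla f-h$ is $\delta$-Lipschitz, and *exact* if it is $0$-close. It defines the predictor

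$$p_t(y)=\nabla f(u_t)+h(y)-h(u_t). \tag{3}$$

If $h$ is $\delta$-close, this predictor is $\delta$-accurate in every round. Adding a linear function to $f$ does not affect closeness, so a model describes curvature without locating the minimiser.

## 3 Meta-Learned Hints - An Overview

We first state the results informally. Formal statements are in Sections 5–7.

**The cost of learning a hint.** The first result places no bound on how wrong the inaccurate predictors are.

**Theorem 1 (Informal).** *If one of $N$ predictors is $\delta$-accurate in most rounds, Algorithm 1 has error $O(\delta R^2/T^2)$ once $T\gtrsim\log N$. Neither the rate nor the threshold can be improved.*

In particular, choosing among all predictors described by $b$ bits costs $O(b)$ extra queries. Choosing among update rules described by $b$ bits can cost order $2^b$ (Proposition 1).

**Beyond $1/T^2$.** For an infinite class, a longer run can afford to learn a finer model. The effective $\delta$ then decreases with $T$.

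**Theorem 2 (Informal).** *If the class contains an exact model, the following errors are achievable with $T$ queries.*

| Model class | Error | Optimality |
|---|---|---|
| Dimension at most $(L/\gamma)^p$ at scale $\gamma$ | $O_p(LR^2/T^{2+1/p})$ | Up to logarithms |
| Affine in a bounded Hilbert-space parameter | $O(LR^2/T^{5/2})$ | Among deterministic methods |
| Mixtures of $L$-smooth convex tasks, within KL divergence $D$ of a known one | $\tilde O(LR^2D/T^3)$ | Up to logarithms |

These rates are consistent with the classical $1/T^2$ lower bound, because the model class restricts $f$. Optimality is in the worst case over classes of each type.

## 4 Analysis preliminaries: Optimism and Fixed Points

The analysis uses three tools.

**Accepted steps.** The first is the estimate of Monteiro and Svaiter (2013), written in the optimistic form of Cutkosky (2019) and Joulani et al. (2020). It does not use smoothness.

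**Lemma 1.** *After accepted steps with step sizes $\eta^{(1)},\dots,\eta^{(k)}$, the error of $\bar x$ is at most $2R^2/(\sum_i\sqrt{\eta^{(i)}})^2$.*

Proof: Appendix B.

**Bootstrapped hints.** As in bootstrapped meta-learning (Flennerhag et al., 2022), the hint is built from the meta-learner's own look-ahead. Here the look-ahead is solved to a fixed point. This constrains the error of the hint before the true gradient is seen, which is the idea of defensive forecasting (Vovk et al., 2005).

**Lemma 2.** *Step 2 of Algorithm 1 has a solution. Every solution satisfies*

$$\langle\Psi_t(\tilde g_t),\,g_t-\tilde g_t\rangle\le0.$$

*If $\Psi_t(0)\neq0$, then $\tilde g_t\ne0$.*

*Proof.* Brouwer's theorem gives a solution. At a solution, either $\Psi_t(\tilde g_t)=0$, or $\|\tilde g_t\|=\|\nabla f(u_t)\|$ and $\Psi_t(\tilde g_t)$ is a positive multiple of $\tilde g_t$. The first case is immediate. In the second, monotonicity of $\nabla f$ and $y_t-u_t=-\eta_t\tilde g_t$ give

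$$\langle g_t,\tilde g_t\rangle\le\langle\nabla f(u_t),\tilde g_t\rangle\le\|\tilde g_t\|^2,$$

which is the required inequality. Finally, $0$ is interior to the ball, so it is a solution only if $\Psi_t(0)=0$. ∎

**Rejected steps.** Fix $\delta>0$, for the analysis only. Let $F_-$ count the rejected rounds with $\eta_t\le1/(3\delta)$, and let $F_+$ count the other rejected rounds. Put

$$\Lambda(\delta)=1+|\log_2(3\delta\eta_1)|.$$

**Lemma 3.** *Suppose $F_-\le4F_++K$ for some $K\ge0$, and $T\ge4K+20\Lambda(\delta)$. Then*

$$f(\bar x_T)-f(x^*)\le\frac{4800\,\delta R^2}{T^2}. \tag{4}$$

Proof: Appendix B. We have not optimised constants.

## 5 Analysis

By Lemma 3, it suffices to limit the rejections at small step sizes. Averaging the predictors is not enough, because one with little weight and a huge error can spoil the average. Instead, each predictor casts a vote of length at most one.

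Let the predictors $p_t^w$ be indexed measurably by $w\in\mathcal W$, and let $\pi$ be a probability measure on $\mathcal W$. Define

$$r_t^w(v)=p_t^w(u_t-\eta_tv)-v,\qquad b_t^w(v)=\frac{r_t^w(v)}{\max\{\|r_t^w(v)\|,\|v\|\}}.$$

The denominator never vanishes, because $r_t^w(0)=\nabla f(u_t)\ne0$. Starting from weights $Z_1\equiv1$, the meta-learner uses

$$\Psi_t(v)=\int Z_t(w)\,b_t^w(v)\,\pi(dw). \tag{5}$$

After an accepted round it keeps the weights. After a rejected round it sets

$$Z_{t+1}(w)=Z_t(w)\Big(1+\tfrac12\langle e_t,b_t^w(\tilde g_t)\rangle\Big),\qquad e_t=\frac{g_t-\tilde g_t}{\|g_t-\tilde g_t\|}. \tag{6}$$

In each round the weights are positive and bounded. Hence $\Psi_t$ is continuous, by dominated convergence, and $\Psi_t(0)\ne0$.

**Theorem 3.** *Run Algorithm 1 with (5) and (6). For $\delta>0$ and $B\ge0$, let $\mathcal G$ be the set of predictors that were $\delta$-accurate in all but at most $B$ of the $T$ rounds. If*

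$$T\ge20\Big(B+\ln\frac1{\pi(\mathcal G)}+\Lambda(\delta)\Big),$$

*then (4) holds. This is true simultaneously for all $\delta$ and $B$. The algorithm uses none of $\delta$, $B$ and $R$.*

*Proof.* In a rejected round, the total weight $\int Z_t\,d\pi$ changes by $\frac12\langle e_t,\Psi_t(\tilde g_t)\rangle$. This is nonpositive by Lemma 2. Therefore $\int Z_{T+1}\,d\pi\le1$.

Consider a rejected round with $\eta_t\le1/(3\delta)$ in which $w$ is $\delta$-accurate. Write $s=\|g_t-\tilde g_t\|$, so that $s>\|\tilde g_t\|$. Then

$$\|r_t^w(\tilde g_t)-se_t\|=\|p_t^w(y_t)-g_t\|\le\delta\eta_t\|\tilde g_t\|\le s/3.$$

It follows that $\langle e_t,r_t^w(\tilde g_t)\rangle\ge2s/3$, while the denominator of $b_t^w(\tilde g_t)$ is at most $4s/3$. The weight of $w$ is thus multiplied by at least $5/4$. In any other rejected round it is multiplied by at least $1/2$.

Integrating over $\mathcal G$ gives

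$$1\ge\pi(\mathcal G)\,(5/4)^{F_--B}\,2^{-F_+-B}.$$

Taking logarithms yields $F_-\le4F_++5B+5\ln(1/\pi(\mathcal G))$. Apply Lemma 3. ∎

**Corollary 1.** *If one of $N$ known models is $\delta$-close to $f$, then error $\varepsilon$ is reached in $O(1+R\sqrt{\delta/\varepsilon}+\log N)$ queries.*

*Proof.* Let $\delta'=\max\{\delta,\varepsilon/R^2\}$. Apply Theorem 3 at $\delta'$, with the uniform prior, $B=0$ and $\eta_1=1/(3\delta')$. ∎

The prior can also act as a safeguard. If $f$ is $L$-smooth, the zero model is $L$-close. Giving it mass $1/2$ preserves the rate $O(LR^2/T^2)$, whatever the other predictors do.

Theorem 3 needs no convexity in $w$. For example, let $h_w$ be a network with $w$ in the unit ball $\mathbb B\subset\mathbb R^m$, and suppose $h_w-h_{w'}$ is $L\|w-w'\|$-Lipschitz. Suppose $h_{w^*}$ is $\delta$-close, with $0<\delta\le L$, and put $s=\delta/(2L)$. Every parameter in $(1-s)w^*+s\mathbb B$ gives a $2\delta$-close model, and this set has uniform measure $s^m$. The additive cost is therefore $O(m\log(2L/\delta))$.

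### 5.1 Online learnable classes

A class can be learnable without having a small cover. To include such classes, associate with each model $h$ the real-valued function

$$(u,y,v)\mapsto\frac{\langle v,h(y)-h(u)\rangle}{\|y-u\|},\qquad y\ne u,\quad\|v\|=1.$$

**Definition 1** (Rakhlin et al., 2015). Consider a complete binary tree whose internal nodes each carry a triple $(u,y,v)$ and a real threshold. A class $\mathcal H$ *$\gamma$-shatters* the tree if every root-to-leaf path is realised by some $h\in\mathcal H$. This means that its value is at least $\gamma/2$ above the threshold at each right turn, and at least $\gamma/2$ below it at each left turn. The *sequential fat-shattering dimension* $d_\gamma(\mathcal H)$ is the largest depth of such a tree. We set $d_\gamma(\emptyset)=-1$.

**Theorem 4.** *Let $\mathcal H$ be a class of models with a common Lipschitz constant. Suppose some member is $\gamma$-close to $f$, for a given $\gamma>0$. Then Algorithm 1, with a suitable predictor and $\eta_1=1/(15\gamma)$, satisfies*

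$$f(\bar x_T)-f(x^*)\le\frac{24000\,\gamma R^2}{T^2}\qquad\text{for all }T\ge20\,(d_\gamma(\mathcal H)+1).$$

Proof: Appendix B. The common Lipschitz constant does not enter the bound. The proof constructs a continuous version of the standard optimal algorithm of Littlestone (1988).

Suppose $\mathcal H$ contains an exact model. If $d_\gamma(\mathcal H)$ is finite at every scale, Theorem 4 gives error $o(1/T^2)$ uniformly over all such $f$. If $d_\gamma(\mathcal H)\le(L/\gamma)^p$ and $T\ge40$, the choice $\gamma=L(40/T)^{1/p}$ gives the exponent $2+1/p$.

## 6 Meta-Gradients meet Learned Hints

We now turn to meta-learners that take gradient steps. First consider models that are affine in the meta-parameters and non-linear in $x$. This is the structure that Flennerhag et al. (2023) assume for update rules.

Let $\mathcal W$ be a Hilbert space and $h_w(x)=h_0(x)+J(x)w$. Here $h_0$ is any model, and the bounded linear maps $J(x):\mathcal W\to\mathbb R^n$ satisfy $\|J(y)-J(x)\|\le L\|y-x\|$. Let $p_t^w$ be the predictor (3) of $h_w$. Starting from $w_1=0$, use

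$$\Psi_t(v)=p_t^{w_t}(u_t-\eta_tv)-v.$$

Keep $w_t$ after an accepted round. After a rejected round, take the meta-gradient step

$$w_{t+1}=w_t-\frac1{L^2}\nabla\ell_t(w_t),\qquad\ell_t(w)=\frac{\|p_t^w(y_t)-g_t\|^2}{2\|y_t-u_t\|^2}. \tag{7}$$

Lemma 2 ensures that $y_t\ne u_t$.

**Theorem 5.** *Suppose $h_w$ is $\delta_0$-close to $f$ for some $w$ with $\|w\|\le r$, where $r>0$. Put $\delta=\delta_0+2Lr/\sqrt T$. If $T\ge30\Lambda(\delta)$, then Algorithm 1 with (7) satisfies*

$$f(\bar x_T)-f(x^*)\le4800R^2\Big(\frac{\delta_0}{T^2}+\frac{2Lr}{T^{5/2}}\Big).$$

Proof: Appendix B. The algorithm needs neither $\delta_0$ nor $r$. The exponent is that of Jiang and Mokhtari (2023), but neither result contains the other. They track a changing Hessian. We compete with a fixed non-linear model, and need no Hessian regularity or bound on the dimension.

### 6.1 Transfer from known tasks

The exponent improves further when the models come from convex tasks. Let $(f_\omega)$ be a measurable family of convex $L$-smooth functions, and let $\pi$ be a known distribution over them. Assume that there is an unknown distribution $Q$, with $\mathrm{KL}(Q\|\pi)\le D$, such that for all $x,y$,

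$$\big\|\nabla f(y)-\nabla f(x)-\mathbb E_Q[\nabla f_\omega(y)-\nabla f_\omega(x)]\big\|\le\delta\|y-x\|. \tag{8}$$

Every mixture of $N$ known tasks satisfies this with $\delta=0$ and $D=\ln N$. Fine-tuning under distribution shift is another example, with $\pi$ the source distribution and $f$ the risk under $Q$.

Using $\pi$ as a fixed model guarantees closeness only of order $L$ when $D\ge1$. Algorithm 2 learns the mixture instead, by exponentiated meta-gradient steps (Kivinen and Warmuth, 1997).

> **Algorithm 2: Optimistic transfer.** Input: $\bar x_0$, $\eta$, $L$, $\pi$. Set $\mu=\pi$.
>
> Repeat until the query budget is spent, then return $\bar x$:
> 1. Compute $\alpha,u$ from (1). Query $\nabla f(u)$ and set $y=u$. Write $G(x)=\nabla f(x)+(x-u)/\eta$.
> 2. While $\|G(y)\|>\|y-u\|/\eta$:
>    - Solve $G(y)+\mathbb E_\mu\Delta_\omega+(y'-y)/\eta=0$ for $y'$, where $\Delta_\omega=\nabla f_\omega(y')-\nabla f_\omega(y)$. Query $\nabla f(y')$.
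>    - If $\|G(y')\|\le\|G(y)\|/2$, set $y=y'$.
>    - Otherwise, multiply $\mu(d\omega)$ by $\exp(s_\omega/(2L\eta))$ and normalise, where $s_\omega=\langle G(y'),\Delta_\omega\rangle/(\|G(y')\|\,\|G(y)\|)$.
> 3. Apply (2) with the hint $\tilde g=(u-y)/\eta$.

The equation for $y'$ is the optimality condition of a strongly convex problem built from known functions. In step 3 we have $G(y)=g-\tilde g$, so the step passes the acceptance test.

**Theorem 6.** *Assume (8), with $D\ge1$. Run Algorithm 2 for $T\ge6$ queries with $\eta=\min\{T/(32LD),\,1/(4\delta)\}$. Then*

$$f(\bar x)-f(x^*)\le128R^2\Big(\frac\delta{T^2}+\frac{8LD}{T^3}\Big)\big(2+\log_2(3+T/D)\big)^2.$$

Proof: Appendix B. The gain over Theorem 5 comes from the convexity of the individual tasks. The scores $s_\omega$ can be as large as $L\eta$, but their second moment under $\mu$ is at most $L\eta/4$. The number of meta-updates is consequently linear in $L\eta$ rather than quadratic.

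## 7 Limits of Meta-Learning

In the following bounds, the method knows the model class, sees function values, and may query anywhere. We write $c>0$ for a universal constant. The dimension and the class may depend on the parameters of each statement.

**Theorem 7.**

*(a) For all $N,\delta,R,\varepsilon$, there is a class of at most $N$ models with the following property. Suppose a randomised method with $T$ queries reaches error $\varepsilon$ with probability $2/3$ whenever some model is $\delta$-close. Then $T+1\ge c\,(R\sqrt{\delta/\varepsilon}+\ln N)$.*

*(b) For $p>0$ and $T\ge2$, there is a class with $d_\gamma\le(L/\gamma)^p$ for all $\gamma>0$ such that every randomised method with $T$ queries has expected error at least*

$$\frac{cLR^2}{T^2\,(60\,T\ln T)^{1/p}}$$

*on some objective that has an exact model in the class.*

*(c) For $T\ge1$, there is an affine class as in Section 6 such that every deterministic method with $T$ queries has error at least $cLR^2/T^{5/2}$ on some objective that has an exact model with $\|w\|\le1$.*

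*(d) For $T\ge2$ and $60\ln T\le D\le T$, there is a set of at most $e^D$ convex $L$-smooth tasks such that every randomised method with $T$ queries has expected error at least $cLR^2D/(T^3\ln T)$ on some mixture of them.*

Proof: Appendix B. In (d), every mixture is within KL divergence $D$ of the uniform distribution, so Theorem 6 applies to the same problem.

Finally, Corollary 1 has no counterpart for general update rules. This is already so for rules that jump to a learned initialisation. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$.

**Proposition 1.** *Let $N\ge2$ and $\bar x_0=0$, and consider the update rules $\varphi_i\equiv R\mathbf e_i$. For every deterministic method with at most $N-2$ queries, there is a convex $L$-smooth $f$ that one of the rules minimises in a single step, and on which the method has error at least $LR^2/(80N^3)$.*

Proof: Appendix B. With $N$ models of which one is exact, Corollary 1 goes below this error in $O(\log N)$ queries. The difference is that one gradient tests every predictor at once, whereas it may rule out only one proposed update.

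## 8 Conclusion

Meta-learning on a single task can improve the exponent of the convergence rate when it is applied to the hint. The cost is additive, and is bounded by the description length or the online learning dimension of the model class. The resulting exponents, $2+1/p$ in general, $5/2$ for affine models and $3$ for mixtures of convex tasks, cannot be improved.

These results concern query complexity with exact gradients. Algorithm 2 needs only strongly convex subproblems, but the general meta-learner needs a Brouwer fixed point, and we do not claim that this is efficiently computable. An efficient version of Theorem 3, an extension to stochastic gradients, and the logarithmic gaps in Theorem 7(b) and (d) remain open.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
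- Y.-C. Chu, W. Gao, Y. Ye and M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- S. Flennerhag, Y. Schroecker, T. Zahavy, H. van Hasselt, D. Silver and S. Singh. Bootstrapped meta-learning. ICLR, 2022.
- S. Flennerhag, T. Zahavy, B. O'Donoghue, H. van Hasselt, A. György and S. Singh. Optimistic meta-gradients. arXiv:2301.03236, 2023.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
- R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. NeurIPS, 2023.
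- P. Joulani, A. Raj, A. György and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML, 2020.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. FOCS, 2025.
- J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.
- F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
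- D. Martínez-Rubio and F. Orabona. The radiant dissent of gradient descent methods. arXiv:2612.12891, 2026.
- A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optimization, 2013.
- A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.
- A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Doklady, 1983.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. JMLR, 2015.
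- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $T$ | Rounds in Algorithm 1 (two queries each); queries elsewhere |
| $\bar x,\ z,\ A$ | Moving average, gradient-sum iterate, sum of accepted weights |
| $u_t,\ y_t$ | Next point without and with the hint |
| $\tilde g_t,\ g_t$ | Hint and true gradient at $y_t$ |
| $h,\ p_t,\ \Psi_t$ | Model, predictor, field supplied by the meta-learner |
| $F_-,\ F_+$ | Numbers of rejections at small and large step sizes |
| $d_\gamma$ | Sequential fat-shattering dimension |

## B Proofs

### Proof of Lemma 1

Let $P=A(f(\bar x)-f(x^*))+\frac12\|z-x^*\|^2$. By (1), $(A+\alpha)y-A\bar x=\alpha(z-\alpha\tilde g)$. Convexity therefore gives

$$(A+\alpha)f(y)-Af(\bar x)-\alpha f(x^*)\le\langle g,\,A(y-\bar x)+\alpha(y-x^*)\rangle=\alpha\langle g,z-x^*\rangle-\alpha^2\langle g,\tilde g\rangle.$$

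The second term of $P$ changes by $-\alpha\langle g,z-x^*\rangle+\frac12\alpha^2\|g\|^2$. An accepted step thus changes $P$ by at most

$$\tfrac12\alpha^2\big(\|g-\tilde g\|^2-\|\tilde g\|^2\big)\le0.$$

Hence the error is at most $R^2/(2A)$. Moreover, $\sqrt{A+\alpha}-\sqrt A\ge\alpha/(2\sqrt{A+\alpha})=\sqrt\eta/2$. Summing over the accepted steps proves the lemma. ∎

### Proof of Lemma 3

Put $\theta=1/(3\delta)$ and $\Lambda=\Lambda(\delta)$. The step size walks on the set $\{2^j\eta_1:j\in\mathbb Z\}$. Call an edge $\{\eta,2\eta\}$ *high* if $2\eta>\theta$, and *low* otherwise. Then $F_+$ and $F_-$ count the downward crossings of high and low edges. Let $S_+$ and $S_-$ count their upward crossings, which are the accepted rounds.

Crossings of a given edge alternate in direction. The downward crossings can outnumber the upward ones only on edges below $\eta_1$, and then by one. The reverse can happen only on edges above $\eta_1$. At most $\Lambda$ high edges lie below $\eta_1$, and at most $\Lambda$ low edges lie above it. Thus

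$$F_+\le S_++\Lambda,\qquad S_-\le F_-+\Lambda.$$

Together with the hypothesis on $F_-$, this gives

$$T\le S_++F_++2F_-+\Lambda\le S_++9F_++2K+\Lambda\le10S_++2K+10\Lambda.$$

So $S_+\ge T/20$. Each of these accepted rounds has $\eta_t>\theta/2$. By Lemma 1, the error is at most $1600R^2/(\theta T^2)$, which is (4). ∎

### Proof of Theorem 4

We may assume that $d_\gamma(\mathcal H)$ is finite. We construct one predictor that is $5\gamma$-accurate in all but $d_\gamma(\mathcal H)$ rounds. The theorem then follows from Theorem 3, with a point-mass prior and $\delta=5\gamma$.

The predictor maintains a set $V\subseteq\mathcal H$, initially $\mathcal H$, that contains the $\gamma$-close model. Fix a round and write $u=u_t$. For $y\ne u$, define

$$q_h(y)=\frac{h(y)-h(u)}{\|y-u\|},\qquad V(y,q,r)=\{h\in V:\|q_h(y)-q\|\le r\}.$$

Call a vector $q$ *$r$-heavy at $y$* if $d_\gamma(V(y,q,r))=d_\gamma(V)$.

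*Heavy vectors are close.* Suppose that $q,q'$ are $r$-heavy at $y$ and $\|q-q'\|\ge2r+\gamma$. Put $v=(q-q')/\|q-q'\|$ and $s=\langle v,q+q'\rangle/2$. Then $\langle v,q_h(y)\rangle$ is at least $s+\gamma/2$ on $V(y,q,r)$, and at most $s-\gamma/2$ on $V(y,q',r)$. Join trees shattered by these two classes under a root with triple $(u,y,v)$ and threshold $s$. The result has depth $d_\gamma(V)+1$ and is shattered by $V$, a contradiction. Hence $\|q-q'\|<2r+\gamma$.

*A continuous choice.* Because the models have a common Lipschitz constant, each $y_0\ne u$ has an open neighbourhood $U(y_0)\subseteq\mathbb R^n\setminus\{u\}$ on which $\|q_h(y)-q_h(y_0)\|\le\gamma$ for all $h$. Let $a(y_0)$ be a $2\gamma$-heavy vector at $y_0$ if one exists, and zero otherwise.

If $q$ is $\gamma$-heavy at some $y\in U(y_0)$, then $V(y,q,\gamma)\subseteq V(y_0,q,2\gamma)$. So $q$ is $2\gamma$-heavy at $y_0$, and $\|q-a(y_0)\|<5\gamma$.

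Average the vectors $a(y_0)$ using a locally finite partition of unity subordinate to these neighbourhoods. This gives a continuous map $\hat q$ on $\mathbb R^n\setminus\{u\}$ such that $\hat q(y)$ is within $5\gamma$ of every $\gamma$-heavy vector at $y$. Its norm is at most the common Lipschitz constant plus $2\gamma$. Therefore

$$p_t(y)=\nabla f(u)+\|y-u\|\,\hat q(y)$$

extends continuously to $u$, with $p_t(u)=\nabla f(u)$.

*Counting inaccurate rounds.* Lemma 2 gives $y_t\neq u$. After the round, put $q=(g_t-\nabla f(u))/\|y_t-u\|$ and replace $V$ by $V(y_t,q,\gamma)$. The $\gamma$-close model remains in $V$. If the predictor was not $5\gamma$-accurate, then $q$ was not $\gamma$-heavy, so $d_\gamma(V)$ decreases. Since $V$ stays nonempty, this happens at most $d_\gamma(\mathcal H)$ times. ∎

### Proof of Theorem 5

We use the standard potential for online least squares (Cesa-Bianchi et al., 1996). In a rejected round, write

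$$H=\frac{J(y_t)-J(u_t)}{\|y_t-u_t\|},\qquad\xi=\frac{p_t^{w_t}(y_t)-g_t}{\|y_t-u_t\|},\qquad\xi^*=\frac{p_t^{w}(y_t)-g_t}{\|y_t-u_t\|}.$$

Then $\|H\|\le L$, $\|\xi^*\|\le\delta$ and $H(w_t-w)=\xi-\xi^*$. The update is $w_{t+1}=w_t-H^*\xi/L^2$. Expanding the square gives

$$L^2\big(\|w_t-w\|^2-\|w_{t+1}-w\|^2\big)\ge2\langle\xi,\xi-\xi^*\rangle-\|\xi\|^2\ge\|\xi\|^2-2\delta\|\xi\|.$$

The right side is always at least $-\delta^2$.

By Lemma 2, $\langle p_t^{w_t}(y_t)-\tilde g_t,\,g_t-\tilde g_t\rangle\le0$. Hence

$$\|p_t^{w_t}(y_t)-g_t\|\ge\|g_t-\tilde g_t\|>\|\tilde g_t\|,$$

and so $\|\xi\|>1/\eta_t$. When $\eta_t\le1/(3\delta)$, the decrease above is therefore at least $3\delta^2$.

Summing over rejected rounds gives $3F_--F_+\le L^2r^2/\delta^2\le T/4$. Lemma 3 applies with $K=T/12$, since $T\ge T/3+20\Lambda(\delta)$. ∎

### Proof of Theorem 6

Put $\kappa=L\eta$. We bound the meta-updates and the other queries separately.

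*Meta-updates.* Consider one pass through the inner loop. Write $d=y'-y$ and $a=\|G(y)\|>0$. The inner product of the equation for $y'$ with $d$ gives

$$\mathbb E_\mu\langle\Delta_\omega,d\rangle+\|d\|^2/\eta\le a\|d\|.$$

Each $f_\omega$ is convex and $L$-smooth, so $\|\Delta_\omega\|^2\le L\langle\Delta_\omega,d\rangle$. It follows that $\|d\|\le\eta a$ and $\mathbb E_\mu\langle\Delta_\omega,d\rangle\le\eta a^2/4$. Consequently,

$$|s_\omega|\le\kappa,\qquad\mathbb E_\mu s_\omega^2\le\kappa/4.$$

The equation for $y'$ also gives $G(y')=\nabla f(y')-\nabla f(y)-\mathbb E_\mu\Delta_\omega$. If $\mu$ is updated, then $\|G(y')\|>a/2$, and (8) implies

$$\mathbb E_Qs_\omega-\mathbb E_\mu s_\omega\ge\frac{\|G(y')\|-\delta\|d\|}{a}\ge\frac12-\delta\eta\ge\frac14.$$

Let $\mu'$ be the updated distribution and $\beta=1/(2\kappa)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathrm{KL}(Q\|\mu)-\mathrm{KL}(Q\|\mu')=\beta\,\mathbb E_Qs_\omega-\ln\mathbb E_\mu e^{\beta s_\omega}\ge\frac\beta4-\frac{\beta^2\kappa}4=\frac1{16\kappa}.$$

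The whole run therefore has at most $16\kappa D\le T/2$ meta-updates.

*Other queries.* By (8), $\nabla f$ is $(L+\delta)$-Lipschitz. So $G$ is $(\kappa+2)/\eta$-Lipschitz. Once $\|G(y)\|\le\|G(u)\|/(\kappa+3)$, we have

$$(\kappa+2)\,\|y-u\|/\eta\ge\|G(u)\|-\|G(y)\|\ge(\kappa+2)\|G(y)\|,$$

and the inner loop ends. Every pass without a meta-update at least halves $\|G(y)\|$. Apart from meta-updates, an accepted step thus uses at most $b=1+\lceil\log_2(\kappa+3)\rceil$ queries.

Since $T\ge6$ and $\kappa\le T/32$, we have $T\ge2b$. The run completes at least $\lfloor T/(2b)\rfloor\ge T/(4b)$ accepted steps. By Lemma 1, its error is at most $32b^2R^2/(\eta T^2)$. Finally, $1/\eta\le4\delta+32LD/T$ and $b\le2+\log_2(3+T/D)$. ∎

### A hard family

For the lower bounds we take $\bar x_0=0$ and $R=1$. The general case follows by replacing $f(x)$ with $R^2f(x/R)$. The next construction uses a chain with flat regions, as in Woodworth and Srebro (2016). We cut the chain into blocks that have short descriptions.

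**Lemma 4.** *Let $k,\ell\ge1$ be integers, $M=k\ell$ and $n=289M^5$. There is a set of at most $2n^{\ell+1}$ convex $132$-smooth functions on $\mathbb R^n$, and a random sum $F$ of $k$ of them, with the following properties. The sum $F$ ranges over at most $n^M$ functions, each of which attains its minimum $0$ in the unit ball. Every randomised method with at most $M-1$ queries has error at least $1/(128M^2)$ on $F$ with probability at least $1/2$.*

*Proof.* Draw distinct indices $a_1,\dots,a_M$ uniformly from $\{1,\dots,n\}$. Put $\tau=1/(2M^{3/2})$, and let $x_{a_0}$ stand for the constant $2M\tau$. Define the links

$$c_i(x)=(x_{a_{i-1}}-x_{a_i}-\tau)_+^2,\qquad i=1,\dots,M.$$

All links vanish at the point $x^*$ with $x^*_{a_i}=(2M-i)\tau$ and zeros elsewhere, and $\|x^*\|\le1$. If $x_{a_M}<\tau/2$, the quantities inside the brackets sum to at least $M\tau/2$. In that case, by Cauchy–Schwarz,

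$$\sum_ic_i(x)\ge\frac{M\tau^2}4=\frac1{16M^2}. \tag{9}$$

Split the links into $k$ blocks of $\ell$ consecutive links. For a block, let $\psi$ be one eighth of the sum of its links. A path Laplacian has norm at most $4$, so $\psi$ is convex and $1$-smooth. Since it attains its minimum $0$ at $x^*$, we have $0\le\psi(x)\le\|x\|^2+1$ and $\|\nabla\psi(x)\|\le\|x\|+1$.

*Making distant queries uninformative.* Let $\chi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Put

$$q(x)=2\|x\|^2-3,\qquad\bar\psi=q+\chi(\psi-q).$$

The map $(a,b)\mapsto b+\chi(a-b)$ is convex, nondecreasing in both arguments, and at least $a$. Hence $\bar\psi$ is convex and $\bar\psi\ge\psi$. It equals $\psi$ on the unit ball, and equals $q$ when $\|x\|^2\ge5$.

The gradient of $\bar\psi$ is $\chi'\nabla\psi+(1-\chi')\nabla q$. Here $\chi'$ is $\frac12$-Lipschitz, and $\|\nabla\psi-\nabla q\|\le16$ for $\|x\|\le3$. So $\bar\psi$ is smooth with constant $4+16^2/2=132$.

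Let $F$ be the sum of the $k$ functions $\bar\psi$. Then $F\ge\frac18\sum_ic_i$ and $F(x^*)=0$. The first block is determined by $\ell$ indices, and each other block by $\ell+1$. This gives the stated counts.

*Hardness.* Fix the random seed of the method. Regard its output as one more query, so that there are at most $M$ queries. Run it against a modified oracle that omits all links $i>t$ when answering query $t$. The query $x^t$ is then a function of $a_1,\dots,a_{t-1}$.

Call $x^t$ *blind* if $\|x^t\|\ge3$, or if $|x^t_{a_i}|<\tau/2$ for all $i\ge t$. At a blind query, the modified and true oracles agree. Indeed, either both return the value and gradient of $kq$, or the omitted links vanish near $x^t$.

A point of norm less than $3$ has at most $36/\tau^2=144M^3$ coordinates of magnitude at least $\tau/2$. Given $a_1,\dots,a_{t-1}$, each remaining index is uniform on at least $n-M$ values. By a union bound over $t$ and $i$, some query fails to be blind with probability at most $144M^5/(n-M)\le1/2$.

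Otherwise, the two runs coincide and the output is blind. Its value under $F$ is then at least $1/(128M^2)$, either by (9) or because $q\ge15$ there. ∎

### Proof of Theorem 7

In (b) and (d) we have $M\le2T$ and $T\ge2$, so $\ln n\le20\ln T$.

**(d)** Take $\ell=\lfloor D/(60\ln T)\rfloor$ and $k=\lceil(T+1)/\ell\rceil$. Then $T+1\le M\le2T$. Let the tasks be the functions of Lemma 4 multiplied by $L/132$. Their number is at most $2n^{\ell+1}\le n^{3\ell}\le e^D$. The function $LF/(132k)$ is a mixture of them. The expected error on it is at least

$$\frac{L}{132\cdot256\,kM^2}=\frac{L\ell}{132\cdot256\,M^3}\ge\frac{cLD}{T^3\ln T}.$$

**(b)** Take $k=1$ and $M=T+1$, and put $\gamma_0=\frac L2(60\,T\ln T)^{-1/p}$. Let $\mathcal H$ consist of the gradients of all possible functions $\gamma_0F/132$. These models are $\gamma_0$-Lipschitz, so $d_\gamma(\mathcal H)=0$ for $\gamma>2\gamma_0$. Different paths in a shattered tree need different models. Hence, for $\gamma\le2\gamma_0$,

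$$d_\gamma(\mathcal H)\le\log_2|\mathcal H|\le M\log_2n\le60\,T\ln T\le(L/\gamma)^p.$$

Lemma 4 gives expected error at least $c\gamma_0/T^2$.

**(c)** We use the classical lower bound for quadratics (Nemirovsky and Yudin, 1983; Nemirovsky, 1992). There are universal constants $c,C>0$ such that, in dimension $n\ge CT$, every deterministic method with $T$ queries has error at least $cL'R^2/T^2$ on some convex quadratic. This quadratic has Hessian norm at most $L'$ and a minimiser within distance $R$.

Take $n=\lceil CT\rceil$ and $L'=L/\sqrt n$. Let $\mathcal W$ be the symmetric matrices with the Frobenius norm, and put $h_w(x)=Lwx$. A quadratic with Hessian $H$ has the exact model $w=H/L$. If $\|H\|\le L'$, then $\|w\|_F\le1$. The claim follows.

**(a)** It suffices to prove each of the two terms separately, and to use the class that gives the larger one.

For the first term, use the single model $h=0$ and the objective $\delta F/132$, with $k=1$ and $M=T+1$. Lemma 4 gives $T+1\ge c\sqrt{\delta/\varepsilon}$.

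For the second, we smooth the one-dimensional bisection argument of Nemirovsky and Yudin (1983). Let $N\ge2$, $k=\lfloor\log_2N\rfloor$ and $r_j=5^{-j}$. For sign strings $\sigma$ of length $j$, define centres by $m_\emptyset=0$ and $m_{\sigma\pm}=m_\sigma\pm2r_{j+1}$. Put

$$I_\sigma=[m_\sigma-r_j,\,m_\sigma+r_j],\qquad V_\sigma(x)=100^{-j}\big(|x-m_\sigma|/r_j-3/5\big).$$

The intervals are nested along each string, and those of depth $j$ are at least $2r_j$ apart. Also, $V_\sigma\le0$ on both intervals $I_{\sigma\pm}$. Outside $I_\sigma$,

$$V_{\sigma\pm}(x)\le0.07\cdot100^{-j}\,|x-m_\sigma|/r_j\le V_\sigma(x).$$

For $\sigma$ of length $k$, take the maximum of $0$ and the functions $V_{\sigma'}$ over all prefixes $\sigma'$ of $\sigma$. Convolve it with a smooth probability density supported on $[-r_k/2,r_k/2]$, and call the result $f_\sigma$. Enlarge each interval by $r_k/2$ on both sides. Intervals of equal depth remain disjoint.

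The function $f_\sigma$ is smooth and convex, with minimum $0$ at $m_\sigma$. Outside the enlarged $I_\sigma$, it is at least $0.4\cdot100^{-k}$. Outside the enlarged interval of a prefix, it depends only on that prefix. Multiply all these functions by a constant so that the gap exceeds $\varepsilon$, and use their derivatives as the models.

Choose $\sigma$ uniformly, and regard the output as query $T+1$. The enlarged intervals that contain a query point determine a string, which we extend arbitrarily to length $k$. Reveal $\sigma$ up to and including its first disagreement with this string. This determines the oracle's answer, and reveals at most two new bits in expectation. An $\varepsilon$-optimal output reveals all $k$ bits. By Markov's inequality, the success probability is at most $2(T+1)/k$. Hence $T+1\ge k/3$. ∎

### Proof of Proposition 1

We adapt the resisting oracle of Guzmán and Nemirovski (2015). Take $R=1$, $\tau=1/(4N^2)$ and $\nu=\tau/4$. Regard the output as a query, and pad the run to $N-1$ queries.

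At query $x^t$, choose an unused index $j_t$ that maximises $x^t_j$ among the unused indices. Define

$$F_t(x)=\max\Big\{0,\ \frac{1-\sum_jx_j}N,\ \max_{s\le t}\,(x_{j_s}-s\tau)\Big\},\qquad f_t(x)=\min_z\Big\{F_t(z)+\frac{\|x-z\|^2}{2\nu}\Big\},$$

and answer according to $f_t$. Since $F_t$ is convex and $1$-Lipschitz, $f_t$ is convex and $1/\nu$-smooth. Moreover, $f_t\ge F_t-\nu/2$, and the minimising $z$ lies within $\nu$ of $x$.

At $x^t$, every later affine piece is at least $\tau$ below piece $t$. Thus $F_{N-1}=F_t$ within distance $\tau/2$ of $x^t$, and $f_{N-1}=f_t$ within distance $\tau/4$. All answers are therefore consistent with $f=f_{N-1}$.

One index $i$ remains unused, and $f$ attains its minimum $0$ at $\mathbf e_i$. At each query, either $\sum_jx^t_j\le1/2$ or $\max_jx^t_j\ge1/(2N)$. The largest coordinate is attained at one of $j_1,\dots,j_t$. In both cases,

$$F_t(x^t)\ge\frac1{2N}-N\tau=\frac1{4N},$$

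so $f(x^t)\ge1/(5N)$. Multiplying all answers and $f$ by $L\nu=L/(16N^2)$ gives an $L$-smooth objective on which the error is at least $L/(80N^3)$. ∎
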